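\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\s}{\sigma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Finite size corrections to all orders for disordered Ising models\\ on random regular graphs at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the average free energy density of a disordered Ising model on a random $c$-regular graph has an asymptotic expansion to every order in $1/N$. The couplings are i.i.d.\ and bounded, and the fields are i.i.d.\ and integrable. We assume either that the couplings are symmetric with $(c-1)\E\tanh^2(\beta J)<1$, or that $(c-1)\E|\tanh(\beta J)|<1$. The $k$-th coefficient is an absolutely convergent sum over diagrams with at most $k$ loops, and the first one is the loop formula predicted by Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo. For symmetric couplings the temperature range is the largest that can hold for all fields at once.
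\end{abstract}

\maketitle

\section{Introduction}

Spin systems on sparse random graphs combine quenched disorder with finite connectivity. Because these graphs are locally trees, the cavity method predicts their free energy density $f_0$ in the thermodynamic limit \cite{MP}. A graph with $N$ vertices also contains loops, and their effect is measured by the difference between its average free energy density $f(N)$ and $f_0$.

For random regular graphs (RRG) of degree $c$, Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo \cite{LMPRR} found that in the replica symmetric phase
\begin{equation}
f(N)=f_0+\frac{f_1}{N}+o\Big(\frac1N\Big),\qquad
f_1=\sum_{\ell\ge3}\frac{(c-1)^\ell}{2\ell}\,\Delta\phi_\ell ,
\label{eq:f1}
\end{equation}
where $\Delta\phi_\ell$ is the free energy cost of one loop of length $\ell$. Their derivations, by replicas and by a cavity argument, are not rigorous. Ref.~\cite{Ferrari} treats Erd\H{o}s--R\'enyi graphs in the same way. Several expansions around the Bethe solution go beyond one loop \cite{MR,PS,CC}. The closest to ours is the formal $M$-layer expansion of Altieri \emph{et al.}~\cite{Altieri}. Our diagrams and their weights are the ``fat diagrams'' and ``line-connected'' values of that work.

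Rigorous control of the order $1/N$ is available in models whose cavity fields are the same on all edges. Examples are diluted spin glasses in zero field \cite{GT,CEJKK} and, on the RRG, antiferromagnets, the hard-core model \cite{FL,CWZ} and the random cluster model at large $q$ \cite{HJP}. A spin glass in a field has random cavity fields, and the annealed free energy is no longer the right starting point. There the results known to us concern the leading order \cite{FLT,BCS,MRen}. For instance, Ref.~\cite{MRen} treats the $\pm1$ model on regular graphs of large girth for $\beta<1/(4\sqrt{c-1})$. Higher order expansions are known for overlaps in the fully connected model at high temperature \cite{Bardina}. We know of no earlier proof of Eq.~\eqref{eq:f1} for a spin glass in a field, and of no rigorous result on the following orders.

Here we prove that, for every $k$,
\begin{equation}
f(N)=f_0+\frac{f_1}{N}+\dots+\frac{f_k}{N^k}+O\Big(\frac1{N^{k+1}}\Big),
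\label{eq:main}
\end{equation}
where $f_j$ is a convergent sum over diagrams with at most $j$ loops. We require bounded couplings and integrable fields. For symmetric couplings the expansion holds, whatever the fields, at all temperatures above the zero field spin glass transition. For other couplings we need $(c-1)\E|\tanh\beta J|<1$. Replica symmetry is not assumed.

Section~\ref{sec:cav} defines the model and the diagrams. Section~\ref{sec:fsc} states the theorem and gives $f_2$ explicitly. In Section~\ref{sec:prob} we deduce the theorem from an exact exploration of the graph and three estimates, which are proved in Appendices~\ref{app:count}--\ref{app:leaves}. Section~\ref{sec:sg} shows that for spin glasses the temperature range cannot be enlarged uniformly in the field.

\section{Cavity formalism for random regular graphs}
\label{sec:cav}

Fix $c\ge3$. Let $G$ be uniform among simple $c$-regular graphs on $N$ labelled vertices, with $cN$ even. The Hamiltonian and the average free energy density are
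\begin{equation}
\mathcal H=-\sum_{xy\in G}J_{xy}\s_x\s_y-\sum_xH_x\s_x,\qquad
f(N)=-\frac1{\beta N}\,\E\log\sum_{\s\in\{\pm1\}^N}e^{-\beta\mathcal H}.
\end{equation}
The couplings and fields are independent copies of $J$ and $H$, independent of $G$. Throughout we assume
\begin{equation}
|J|\le J_0,\qquad \E|H|<\infty,\qquad \lambda\equiv(c-1)\rho<1,\qquad
\rho=\begin{cases}\E\tanh^2\beta J&\text{if $J$ is symmetric,}\\ \E|\tanh\beta J|&\text{otherwise.}\end{cases}
\label{eq:hyp}
\end{equation}
Outside Section~\ref{sec:sg} we use units in which $\beta=1$. We write $\theta=\tanh J$ and fix $\bar\rho$ with $\rho<\bar\rho<1/(c-1)$. Constants $C$ never depend on $N$.

A spin in a field $h$ induces on a neighbour the bias $\hat u(J,h)=\atanh(\theta\tanh h)$. This function is odd in $J$, and its derivative in $h$ satisfies $|\hat u'|\le|\theta|$. The following standard estimate describes how perturbations propagate.

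\begin{lemma}\label{lem:tree}
Put i.i.d.\ couplings on the $(c-1)$-ary tree of depth $r$ with root $o$, each distributed as $J$ with probability $t$ and equal to zero otherwise. Let Euclidean vectors $\delta_x$ satisfy $\delta_x=\sum_yD(J_{xy},\omega_y)\delta_y$, where $y$ runs over the children of $x$ and $D$ is a scalar function, odd in $J$, with $|D|\le|\tanh J|$. Suppose that the family $(\omega_y,\delta_y)$ of each generation is independent of the couplings between that generation and the root. Then
\begin{equation}
\E|\delta_o|^2\le\frac{\lambda^r}{1-\lambda}\,\av_y\E|\delta_y|^2 ,
\end{equation}
where $\av_y$ is the uniform average over the last generation.
\end{lemma}

\begin{proof}
For symmetric $J$ the terms of the sum are orthogonal, so $\E|\delta_x|^2\le\rho\sum_y\E|\delta_y|^2$, and we iterate. Otherwise let $\Theta_y$ be the product of the $|\theta|$ between $o$ and a leaf $y$. Then $|\delta_o|^2\le(\sum\Theta_y)(\sum\Theta_y|\delta_y|^2)$. By symmetry among the leaves, the right side has mean $\E(\sum\Theta_y)^2\av_y\E|\delta_y|^2$. Sorting pairs of paths by their common part gives $\E(\sum\Theta_y)^2\le\sum_{j\le r}\lambda^{j+2(r-j)}$.
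\end{proof}

The lemma applies to the difference of two solutions of the cavity recursion, with $D$ a difference quotient of $\hat u$. Hence the equation
\begin{equation}
h\overset{d}{=}H+\sum_{i=1}^{c-1}\hat u(J_i,h_i),
\end{equation}
with independent variables on the right, determines a unique law $P$ for $h$. Let $Q$ be the law of $\hat u(J,h)$. With $u_i\sim Q$, the Bethe free energy is $f_0=\phi_{\rm site}+\frac c2\phi_{\rm link}$, where
\begin{equation}
\phi_{\rm site}=-\E\log2\cosh\Big(H+\sum_{i=1}^cu_i\Big),\qquad
\phi_{\rm site}+\phi_{\rm link}=-\E\,\chi(J,h),
\end{equation}
and $\chi(J,h)=\frac12\log[4\cosh(h+J)\cosh(h-J)]$. We will use the identity
\begin{equation}
\sum_{\s'}e^{J\s\s'+h\s'}=e^{\chi(J,h)+\hat u(J,h)\s}.
\label{eq:dec}
\end{equation}

Consider a chain with couplings $J_1,\dots,J_\ell$ and arbitrary fields on its internal spins. Summing over these spins leaves a weight proportional to $e^{u\s+u'\s'+K\s\s'}$ on the two ends. A field $h$ on $\s'$ then induces on $\s$ the bias $u+\hat u(K,u'+h)$. This bias is also a composition of translations and maps $\hat u(J_i,\cdot)$. Its value and its derivative at $h=-u'$ give
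\begin{equation}
|u|\le|J_1|,\qquad|\tanh K|\le\prod_i|\tanh J_i| .
\label{eq:K}
\end{equation}

Let $\Gamma$ be a simple graph with $v(\Gamma)$ vertices, $|\Gamma|$ edges and degrees $d_x\le c$. Let $Z(\Gamma)$ be the partition function on $\Gamma$ when each vertex receives $c-d_x$ additional independent biases of law $Q$. The free energy shift of $\Gamma$ and its connected part are
\begin{equation}
F(\Gamma)=-\E\log Z(\Gamma)-v(\Gamma)\phi_{\rm site}-|\Gamma|\phi_{\rm link},\qquad
\Delta\phi(\Gamma)=\sum_{S\subset\Gamma}(-1)^{|\Gamma|-|S|}F(S),
\label{eq:shift}
\end{equation}
where $S$ runs over sets of edges. The function $F$ ignores isolated vertices and is additive over components. By Eq.~\eqref{eq:dec} it is unchanged when a leaf, that is a vertex of degree one, is removed. Therefore $\Delta\phi(\Gamma)=0$ unless $\Gamma$ is nonempty, connected and without leaves. We call such a graph a \emph{diagram}. The number of loops of a connected graph is $L(\Gamma)=|\Gamma|-v(\Gamma)+1$.

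M\"obius inversion gives the exact relations
\begin{equation}
N[f(N)-f_0]=\E F(G),\qquad F(G)=\sum_{\Gamma\subset G}\Delta\phi(\Gamma).
\label{eq:exact}
\end{equation}
The last sum includes diagrams with a number of loops proportional to $N$. The problem is to show that it can be truncated.

\section{Finite size corrections}
\label{sec:fsc}

Let $\cN(\Gamma)$ be the average number of subgraphs of $G$ isomorphic to $\Gamma$, and set
\begin{equation}
w(\Gamma)=c^{-|\Gamma|}\prod_x c(c-1)\cdots(c-d_x+1).
\end{equation}
For connected $\Gamma$ one has $w(\Gamma)\le2(c-1)^{|\Gamma|}$. The following is proved in Appendix~\ref{app:count}.

\begin{proposition}\label{prop:count}
Let $\Gamma$ be connected, with $L$ loops and degrees at most $c$. There are numbers $\cN_j(\Gamma)$, $j\ge L$, such that for every $k\ge0$ and uniformly in $1\le|\Gamma|\le\log^2N$,
\begin{equation}
\Big|\cN(\Gamma)-\sum_{j=L}^{L+k-1}\cN_j(\Gamma)N^{1-j}\Big|\le C_k\,w(\Gamma)|\Gamma|^{2k}N^{1-L-k}.
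\end{equation}
Moreover $|\cN_{L+k}(\Gamma)|\le C_kw(\Gamma)|\Gamma|^{2k}$ and $\cN_L(\Gamma)=w(\Gamma)/|\Aut\Gamma|$. For the cycle of length $\ell$, $\cN_2=(c-1)^\ell[5c-8-(c-2)\ell]/(4c)$.
\end{proposition}

\begin{theorem}\label{thm}
Under assumptions \eqref{eq:hyp}, the expansion \eqref{eq:main} holds for every $k\ge1$, with
\begin{equation}
f_j=\sum_{\Gamma:\,L(\Gamma)\le j}\cN_j(\Gamma)\,\Delta\phi(\Gamma).
\label{eq:fj}
\end{equation}
The sum runs over isomorphism classes of diagrams and converges absolutely.
\end{theorem}

The one-loop diagrams are the cycles. Their proper subgraphs are forests, on which $F$ vanishes. Thus $\Delta\phi=\phi^c_\ell-\ell(\phi_{\rm site}+\phi_{\rm link})$, where $\phi^c_\ell$ is the average free energy of the closed chain with its biases. This difference tends to zero by Proposition~\ref{prop:chain} below, so $\phi_{\rm site}+\phi_{\rm link}=\lim\phi^c_\ell/\ell$. Hence $\Delta\phi$ is the quantity $\Delta\phi_\ell$ of Ref.~\cite{LMPRR}, and the case $k=1$ is Eq.~\eqref{eq:f1} with an error $O(N^{-2})$.

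The next coefficient is
\begin{equation}
f_2=\sum_{\ell\ge3}\frac{(c-1)^\ell}{4c}\big[5c-8-(c-2)\ell\big]\Delta\phi_\ell
+\frac{c-2}{c}\sum_{L(\Gamma)=2}\frac{\kappa(\Gamma)\,(c-1)^{|\Gamma|-1}}{|\Aut\Gamma|}\,\Delta\phi(\Gamma).
\end{equation}
Here $\kappa=c-2$ for three paths with common ends and for two cycles joined by a path, while $\kappa=c-3$ for two cycles sharing a vertex. The first sum corrects the number of single loops, and the second describes their interaction.

\section{Probabilistic argument}
\label{sec:prob}

For a set $S$ of edges of a graph $G'$ with degrees at most $c$, define
\begin{equation}
\nabla_SF(G')=\sum_{S'\subset S}(-1)^{|S'|}F(G'-S')=\sum_{S\subset\Gamma\subset G'}\Delta\phi(\Gamma).
\end{equation}
Deleting one edge changes the Hamiltonian by at most $3J_0$, so $|\nabla_SF|\le C2^{|S|}$ for $S\ne\emptyset$. A \emph{chain} of $G'$ is a path, possibly closed, whose internal vertices have degree two in $G'$. Long chains are costly (Appendix~\ref{app:chain}).

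\begin{proposition}\label{prop:chain}
If $S$ is a union of $b\ge1$ edge-disjoint chains of $G'$, then $|\nabla_SF(G')|\le C_b\,\bar\rho^{|S|}$, with $C_b$ independent of $G'$.
\end{proposition}

For $S\subset G$, a set $X$ of vertices of $S$, and $t\in[0,1]$, let
\begin{equation}
D_t(S,X)=\sum_\Gamma t^{|\Gamma|-|S|}\Delta\phi(\Gamma),
\end{equation}
summed over those $S\subset\Gamma\subset G$ whose edges at $X$ all belong to $S$. Equivalently, $D_t$ is the mean of $\nabla_SF(G')$, where $G'$ keeps $S$, omits the other edges at $X$, and keeps each remaining edge of $G$ with probability $t$. Each leaf of $S$ outside $X$ costs a fixed power of $N$ (Appendices~\ref{app:macro}--\ref{app:leaves}).

\begin{proposition}\label{prop:leaves}
There is $\epsilon>0$ with the following property. Fix any $A>0$ and $p\ge8$. Let $S$ be a connected graph on some of the $N$ vertices, with $|S|\le A\log N$ and at least $p$ leaves outside $X$. Then, uniformly in $S$, $X$ and $t$,
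\begin{equation}
\big|\E[\mathbf 1_{S\subset G}\,D_t(S,X)]\big|\le C_{A,p}\,(2c)^{|S|}N^{-|S|-\epsilon p}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\bar\lambda=(c-1)\bar\rho<1$ and $A=(k+2)/\log(1/\bar\lambda)$. A connected graph $S$ with $p$ leaves has branching number
\begin{equation}
B(S)\equiv\sum_x\max(d_x-2,0)=2[L(S)-1]+p .
\label{eq:branch}
\end{equation}
Graphs with bounded $B(S)$ are subdivisions of finitely many multigraphs, so the number of their isomorphism classes with $s$ edges is polynomial in $s$. With Propositions~\ref{prop:count} and \ref{prop:chain}, this proves the absolute convergence of \eqref{eq:fj}.

Since $\int_0^1|\Gamma|t^{|\Gamma|-1}\dd t=1$, Eq.~\eqref{eq:exact} gives
\begin{equation}
F(G)=\int_0^1\dd t\sum_{e\in G}D_t(\{e\},\emptyset).
\end{equation}
We expand each term by an exploration. If $x$ is the first vertex of $S$ outside $X$, then
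\begin{equation}
D_t(S,X)=\sum_Ut^{|U|}D_t(S\cup U,X\cup\{x\}),
\end{equation}
where $U$ runs over the sets of edges of $G$ at $x$ that are not in $S$ and do not touch $X$. Terms with a leaf in $X$ vanish and are discarded. We stop when $B(S)\ge B_0$, or $|S|\ge A\log N$, or all vertices of $S$ are in $X$. The constant $B_0\ge 2k+8$ is chosen below.

Call a final term \emph{complete} if neither of the first two conditions holds. Then $D_t=\Delta\phi(S)$, and every diagram $S\subset G$ with $B(S)<B_0$ and $|S|<A\log N$ occurs once for each of its edges, with weight $t^{|S|-1}$. The complete terms therefore contribute $\sum\cN(\Gamma)\Delta\phi(\Gamma)$, summed over these diagrams, to $\E F(G)$. By Propositions~\ref{prop:count} and \ref{prop:chain} this equals $\sum_{j\le k}f_jN^{1-j}+O(N^{-k})$.

Now consider the other final terms. A triple $(e,S,X)$ determines the whole history of the exploration, and whether it occurs depends on $G$ only through the event $S\subset G$. Always $B(S)\le B_0+2c$ and $|S|\le A\log N+c$. The set $X$ is connected in $S$ and meets every edge of $S$. Hence at most $L(S)$ vertices outside $X$ have degree larger than one, and by \eqref{eq:branch} at most $B(S)+2$ vertices lie outside $X$.

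It follows that each $S$ has polynomially many choices of $(e,X)$. It also follows that $S$ splits into a bounded number of chains with internal vertices in $X$, so that $|D_t(S,X)|\le C\bar\rho^{|S|}$. There are three cases.

(i) The terms with $L(S)>k$ have total mean at most $CN^{-k}\sum_ss^C\bar\lambda^s=O(N^{-k})$.

(ii) The terms with $|S|\ge A\log N$ have total mean at most $CN(\log N)^C\bar\lambda^{A\log N}=O(N^{-k})$.

(iii) In the remaining terms $B(S)\ge B_0$ and $L(S)\le k$, so $S$ has at least $B_0-2k$ leaves, all outside $X$. An isomorphism class has at most $N^{|S|+1}$ labelled copies. By Proposition~\ref{prop:leaves} the total is at most
\[
CN(\log N)^C(2c)^{A\log N}N^{-\epsilon(B_0-2k)}.
\]
Neither $A$ nor $\epsilon$ depends on $B_0$, so this is $O(N^{-k})$ when $B_0$ is large.
\end{proof}

\section{Application: spin glass in a magnetic field}
\label{sec:sg}

Let $J$ be bounded and symmetric, and suppose that $(c-1)\E\tanh^2\beta_cJ=1$ for some finite $\beta_c$. Theorem~\ref{thm} applies for all $\beta<\beta_c$, in any uniform field and in any integrable random field. In the model simulated in Ref.~\cite{LMPRR}, with $c=4$ and $J=\pm1$, this is the range $\beta<\atanh(1/\sqrt3)\simeq0.658$.

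The theorem fails at $\beta_c$ when $H=0$. In that case $Q=\delta_0$ and $-\beta f_0=\log2+\frac c2\E\log\cosh\beta J$. With $\theta=\tanh\beta J$,
\begin{equation}
\beta N[f(N)-f_0]=-\E\log\Big[2^{-N}\sum_\s\prod_{xy\in G}(1+\theta_{xy}\s_x\s_y)\Big].
\end{equation}
After the average over signs, the right side is an average of functions that are even and convex in each $\theta_{xy}$. It is therefore nondecreasing in $\beta$. Moreover
\[
\beta\Delta\phi_\ell=-\tfrac12\E\log\Big(1-\prod_{i\le\ell}\theta_i^2\Big)\ge\tfrac12\rho^\ell .
\]
Applying the theorem below $\beta_c$, we find at $\beta_c$ that
\begin{equation}
\liminf_{N\to\infty}\beta_cN[f(N)-f_0]\ge\sup_{\lambda<1}\sum_{\ell\ge3}\frac{\lambda^\ell}{4\ell}=\infty .
\end{equation}
Yet $f(N)\to f_0$ at $\beta_c$, because $\beta f(N)$ is uniformly Lipschitz in $\beta$. Thus no expansion \eqref{eq:main} exists there.

\section{Conclusions}

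Under assumptions \eqref{eq:hyp}, the loop expansion on the RRG is an asymptotic series for the average free energy, and diagrams with more than $k$ loops do not contribute up to order $N^{-k}$. Our region is smaller than the whole replica symmetric phase, for which Eq.~\eqref{eq:f1} was predicted. In particular, we prove nothing between the zero field critical temperature and the de Almeida--Thouless line, or for unbounded couplings.

\appendix

\section{Counting the diagrams}
\label{app:count}

We use two facts about the pairing model, in which each vertex has $c$ half-edges and these are matched uniformly \cite{Wormald}. First, the resulting graph is simple with probability bounded away from zero, and is then distributed as $G$. Second, suppose that a function of a uniform matching of $O(N)$ points changes by at most $a$ when two pairs exchange partners. Then it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(CNa^2)}$. The same martingale bound allows the function to depend also on independent labels of vertices and edges, each with effect at most $a$.

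We prove Proposition~\ref{prop:count} by switchings, as in Ref.~\cite{MWW}. For a labelled graph $\Gamma$, not necessarily connected, let $\pi(\Gamma)=\Prob(\Gamma\subset G)$. This vanishes if some degree exceeds $c$. Otherwise put $q(\Gamma)=N^{|\Gamma|}\pi(\Gamma)/w(\Gamma)$. The pairing model gives $q\le C$ for $|\Gamma|\le2\log^2N$.

Let $x,y$ be distinct non-adjacent vertices of $\Gamma$, possibly isolated, of degree less than $c$. Let $a,b$ be new vertices. Counting the neighbours of $x$ gives
\begin{equation}
[N-v(\Gamma)]\,\pi(\Gamma+xa)+\sum_z\pi(\Gamma+xz)=(c-d_x)\pi(\Gamma),
\label{eq:sw1}
\end{equation}
where $z\ne x$ runs over the vertices of $\Gamma$ not adjacent to $x$. Next, among graphs containing $\Gamma$, those with $xy,ab$ and without $xa,yb$ are in bijection with those in which the roles are reversed. By inclusion--exclusion, $\Gamma_1=\Gamma+xy+ab$ and $\Gamma_2=\Gamma+xa+yb$ satisfy
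\begin{equation}
\pi(\Gamma_1)-\pi(\Gamma_2)=\pi(\Gamma_1+xa)+\pi(\Gamma_1+yb)-\pi(\Gamma_2+xy)-\pi(\Gamma_2+ab).
\label{eq:sw2}
\end{equation}

Note that $w(\Gamma+xa)=(c-d_x)w(\Gamma)$ and $w(\Gamma_1)=w(\Gamma_2)$. Along the sequence $\Gamma$, $\Gamma+xa$, $\Gamma_2$, $\Gamma_1$, $\Gamma+xy$, each increment of $q$ is therefore $1/N$ times a linear combination of values of $q$. The coefficients do not depend on $N$, and their absolute values sum to at most $C(|\Gamma|+1)$. Building a graph edge by edge, we obtain
\begin{equation}
q(\Gamma)=1+\frac1N\sum_{|\Gamma'|\le|\Gamma|+2}\alpha(\Gamma,\Gamma')\,q(\Gamma'),\qquad\sum_{\Gamma'}|\alpha(\Gamma,\Gamma')|\le C|\Gamma|^2 .
\end{equation}
Iterating $k$ times expands $q$ with remainder $O(|\Gamma|^{2k}N^{-k})$. Since $\cN(\Gamma)=N(N-1)\cdots(N-v+1)\pi(\Gamma)/|\Aut\Gamma|$, the expansion of $\cN$ and the bounds follow.

Write $q=1+q_1/N+\cdots$. Equations \eqref{eq:sw1} and \eqref{eq:sw2} give
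\[
q_1(\Gamma+xa)-q_1(\Gamma)=\frac1c\Big[2|\Gamma|+c-d_x+\sum_{z\sim x}(c-d_z)\Big],\qquad q_1(\Gamma_1)-q_1(\Gamma_2)=-\frac{d_xd_y}c .
\]
The solution with $q_1(\emptyset)=0$ is $q_1=|\Gamma|^2/c+\frac12\sum_xd_x^2-\frac1c\sum_{xy\in\Gamma}d_xd_y$. For a cycle, $\cN_2=\frac{(c-1)^\ell}{2\ell}[q_1-\ell(\ell-1)/2]$, which is the stated value.

\section{Evaluating long chains}
\label{app:chain}

We prove Proposition~\ref{prop:chain}. Related operators were studied with replicas in Ref.~\cite{LMR}. Functions in this appendix are defined on $[-J_0,J_0]$ or its powers. The symbol $\lesssim$ denotes an inequality up to a factor polynomial in $n$ or $\ell$.

An internal spin of a chain feels the field $r=H+u_1+\dots+u_{c-2}$. The operator $(Tg)(x)=\E g(\hat u(J,r+x))$ leaves $Q$ invariant. We first show that, for $p\ge2$,
\begin{equation}
\Big\|T^ng-\int g\,\dd Q\Big\|_{C^p}\lesssim\rho^n\|g\|_{C^p}.
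\label{eq:mix}
\end{equation}
The chain rule gives $\|(Tg)^{(j)}\|_\infty\le\rho\|g^{(j)}\|_\infty+C\sum_{1\le i<j}\|g^{(i)}\|_\infty$ for $j\ge2$. So it suffices to bound the first derivative. For non-symmetric $J$ we have directly $\|(Tg)'\|_\infty\le\rho\|g'\|_\infty$.

For symmetric $J$ we use the seminorm
\[
[g]=\sup_{x\ne y}\frac{|g'(x)-g'(y)|}{|\tanh(x-y)|}\le C\|g\|_{C^2}.
\]
In $Tg$ we may replace $g$ by its even part, which does not increase $[g]$. In particular $\|(Tg)'\|_\infty\le[g]$. For real $h_1,h_2$ put $t_i=\tanh h_i$, $u_i=\hat u(J,h_i)$ and $D_i=\hat u'(J,h_i)=\theta(1-t_i^2)/(1-\theta^2t_i^2)$. If $g$ is even, then
\begin{align}
|g'(u_1)D_1-g'(u_2)D_2|&\le\frac{[g]}2\Big(|D_1+D_2||\tanh(u_1-u_2)|+|D_1-D_2||\tanh(u_1+u_2)|\Big)\nonumber\\
&=[g]\,\theta^2\,\frac{1-t_1^2t_2^2}{1-\theta^4t_1^2t_2^2}\,|\tanh(h_1-h_2)| .
\end{align}
The equality follows by substituting $\tanh(u_1\pm u_2)=\theta(t_1\pm t_2)/(1\pm\theta^2t_1t_2)$. The last fraction is at most one. Hence $[Tg]\le\rho[g]$, and \eqref{eq:mix} follows.

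Let $\nu_\ell$ be the law of $(u,u',K)$ for a chain of length $\ell$, and let $\nu_\infty=Q\otimes Q\otimes\delta_0$. We claim that, for a fixed $p$,
\begin{equation}
\Big|\int g\,\dd(\nu_\ell-\nu_\infty)\Big|\lesssim\rho^\ell\|g\|_{C^p}.
\label{eq:nu}
\end{equation}
By \eqref{eq:K}, $\int K^2\dd\nu_\ell\le C\rho^\ell$, so we may take $g=g_0(u,u')+Kg_1(u,u')$. We may also assume $\int g_0(u,u')\,\dd Q(u)=0$. Indeed, the part removed depends only on $u'$. Reflecting the chain and subtracting a constant turns it into a function of $u$ with mean zero.

By \eqref{eq:dec}, adding an edge at the first end maps $(u,u',K)$ to
\[
\big(\hat u(J,r+u),\ u'+K\chi'(J,r+u),\ K\hat u'(J,r+u)\big)+O(K^2).
\]
Thus the integral of $g_0+Kg_1$ against $\nu_{j+1}$ equals that of $Tg_0+K(T_1g_1+Mg_0)$ against $\nu_j$, up to $C\rho^j(\|g_0\|_{C^2}+\|g_1\|_{C^1})$. Here $T$ acts on the first variable, $T_1g_1=\E[\hat u'\,g_1(\hat u,u')]$, and $Mg_0=\E[\chi'\,\partial_2g_0(\hat u,u')]$.

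Both $T$ and $T_1$ commute with $\partial_2$, and $T_1\partial_1=\partial_1T$. After $n$ steps the two functions are
\[
T^ng_0\qquad\text{and}\qquad T_1^ng_1+\sum_{i<n}T_1^{n-1-i}MT^ig_0 .
\]
By \eqref{eq:mix}, their $C^2$ norms are $\lesssim\rho^n\|g\|_{C^p}$ for a fixed large $p$. Iterating down to length one and summing the errors proves \eqref{eq:nu}.

In Proposition~\ref{prop:chain} the case $|S|=1$ is trivial. Otherwise, splitting a chain if necessary, we may assume $b\ge2$. A diagram that contains one edge of a chain contains all of it. So $\nabla_SF$ is the alternating sum of $F$ over the $2^b$ ways of deleting whole chains.

Sum over the internal spins. Deleting chain $i$ replaces $\nu_{\ell_i}$ by $\nu_\infty$ and changes $F$ by a further constant that depends only on that chain. Such constants cancel because $b\ge2$. What remains is the mean of $-\int\log Z\,\dd\bigotimes_i(\nu_{\ell_i}-\nu_\infty)$, with $Z$ a function of the $3b$ effective parameters. All derivatives of $\log Z$ are cumulants of $\pm1$ variables, and so are bounded independently of $G'$. Applying \eqref{eq:nu} to each chain gives the bound $C_b\bar\rho^{|S|}$.

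\section{Absence of a macroscopic overlap}
\label{app:macro}

\subsection{The cut ensemble}

We work in a pairing model with $M\in[N/2,N]$ \emph{ordinary} vertices and a \emph{defect} of at most $\log^2N$ further vertices. Ordinary vertices have $c$ half-edges and i.i.d.\ fields $H_x$. Vertices of the defect have at most $c$ half-edges, and their spins carry an arbitrary fixed Hamiltonian.

Each edge $e$ of the pairing has an independent label, its Boltzmann weight $\psi_e$. With probability $t$ this is $e^{J\s\s'}$. Otherwise the edge is \emph{cut} and $\psi_e=e^{u\s+u'\s'}$, with independent $u,u'\sim Q$. This is an interpolation of the kind used in Ref.~\cite{FLT}. A field $h_{y\to x}$ at one end induces at the other a bias $u_{y\to x}$, equal to $\hat u(J,h_{y\to x})$ or to $u$ respectively. In both cases an independent field of law $P$ induces a bias of law $Q$.

Give the half-edges independent messages $h^{(0)}\sim P$. At ordinary vertices iterate
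\begin{equation}
h^{(j+1)}_{x\to y}=H_x+\sum_{z\sim x,\,z\ne y}u^{(j)}_{z\to x},
\end{equation}
where the sum is over the other half-edges at $x$. Messages leaving the defect stay fixed. Stop at $R=\lfloor\log N/(10\log c)\rfloor$.

For an oriented edge $e=xy$, let $b_e$ be the law on $\{\pm1\}^2$ proportional to $\psi_e\exp(h^{(R)}_{x\to y}\s_x+h^{(R)}_{y\to x}\s_y)$. Define
\begin{equation}
\xi_e(\s)=\delta_{(\s_x,\s_y)}-b_e\in\mathbb R^4,\qquad\cR=\av_e\,\xi_e(\s^1)\cdot\xi_e(\s^2).
\end{equation}
The average is over ordinary oriented edges, meaning those with two ordinary ends. The replicas $\s^1,\s^2$ are independent under the Gibbs average $\langle\cdot\rangle$, and $|\cR|\le2$.

An event is \emph{overwhelming} if it fails with probability $O(N^{-D})$ for every $D$. All estimates are uniform in $M$, $t$ and the defect. If $g_e$ is a bounded function of the neighbourhood of $e$ of radius $R+O(1)$, then overwhelmingly
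\begin{equation}
|\av_eg_e-\E_{\rm tree}\,g|\le N^{-1/4}.
\label{eq:local}
\end{equation}
Indeed, the neighbourhood is a tree of ordinary vertices except with probability $O(N^{-4/5})$, and the martingale bound of Appendix~\ref{app:count} applies with $a=O(N^{-9/10})$.

On the labelled $c$-regular tree, Lemma~\ref{lem:tree} gives limiting messages $h^*$ with $\E|h^{(j)}-h^*|^2\le C\lambda^j$. Let $b_e^*$ and $m^*_x$ be the corresponding edge laws and magnetizations.

\begin{lemma}\label{lem:macro}
For all $\delta,D>0$, $\E\langle\mathbf 1_{|\cR|>\delta}\rangle=O(N^{-D})$.
\end{lemma}

The proof computes two moments of the partition function conditionally on the local structure of the disorder. Conditional moments were used for the Sherrington--Kirkpatrick model in Refs.~\cite{Bolt,BY}. Conditioning a graph on neighbourhood types comes from Ref.~\cite{BC}, and related entropy bounds appear in Ref.~\cite{BBS}. We first solve the resulting variational problems on the tree.

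\subsection{One replica}

Let $\sS$ denote entropy, and let $\sI$ denote the mutual information of a law on pairs. Define
\begin{equation}
\Psi_e(m,m')=\max_b\big\{\langle\log\psi_e\rangle_b-\sI(b)\big\},
\end{equation}
the maximum being over laws of two spins with means $m,m'$. A family $(m_x)$ is \emph{equivariant} if $m_x$ is a fixed measurable function of the isomorphism class of the labelled tree rooted at $x$. It is \emph{local} if this function depends on a ball of fixed radius. For equivariant $m$ with values in $[-1,1]$ put
\begin{equation}
\cF(m)=\E\Big[\sS(m_o)+H_om_o-|H_o|+\frac12\sum_{y\sim o}\Psi_{oy}(m_o,m_y)\Big],\qquad\cF^*=\sup_m\cF(m),
\end{equation}
where $\sS(m)$ is the entropy of a spin of mean $m$. By martingale convergence, every value of $\cF$ is a limit of values on local families.

\begin{lemma}\label{lem:unique}
If $\cF(m)=\cF^*$, then $m=m^*$ almost surely.
\end{lemma}

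\begin{proof}
Fix a local family $\varphi$ with $|\varphi|\le1$. For $0<\gamma<1$ let $\cF_\gamma(m)=\cF(m)+\gamma\E[\varphi_om_o]$. We will construct $m^\gamma$ such that $\cF_\gamma(m^\gamma)\ge\cF_\gamma(m)-\gamma^2$ and $m^\gamma_o\to m^*_o$ in $L^1$ as $\gamma\to0$. Since $\cF(m^\gamma)\le\cF(m)$, this gives $\E[\varphi_om_o]\le\E[\varphi_om^*_o]$ for every $\varphi$, and the lemma follows.

\emph{Gradient and Hessian.} For magnetizations in $(-1,1)$, the optimal law in $\Psi_{xy}$ is proportional to $\psi_{xy}e^{h_{x\to y}\s_x+h_{y\to x}\s_y}$. This defines messages with $\atanh m_x=h_{x\to y}+u_{y\to x}$ and $\partial\Psi_{xy}/\partial m_x=u_{y\to x}$. The gradient of $\cF_\gamma$ is
\begin{equation}
g_x=H_x+\gamma\varphi_x+\sum_{y\sim x}u_{y\to x}-\atanh m_x .
\end{equation}
It points towards $\tanh H_x$ when $|\atanh m_x-H_x|>cJ_0+1$. So projecting onto the box $|\atanh m_x-H_x|\le cJ_0+2$ does not decrease $\cF_\gamma$. In the box, $g_x$ is bounded and $1-m_x^2$ is comparable to $\omega_x=\cosh^{-2}H_x$.

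Let $\sA=-\partial g/\partial m$. By Legendre duality, the Hessian of $\Psi_{xy}$ is the diagonal matrix of inverse variances minus the inverse covariance matrix of the optimal law. For a finitely supported variation $\dot m$, put $z_x=\dot m_x/\sqrt{1-m_x^2}$. Let $\bar x$ be the neighbour of $x$ towards $o$, and $\varrho_x$ the correlation coefficient on the edge $x\bar x$. Summing over edges gives
\begin{equation}
\sA(\dot m)=z_o^2+\sum_{x\ne o}\frac{(z_x-\varrho_xz_{\bar x})^2}{1-\varrho_x^2}
=z_o^2+\sum_{x\ne o}(1-\varrho_x^2)(1-m_x^2)\,\dot h_{x\to\bar x}^2 .
\end{equation}
Here $\varrho_x^2=\hat u'(J,h_{x\to\bar x})\hat u'(J,h_{\bar x\to x})\le\tanh^2J_0$, with $J=0$ on a cut edge. Also $|\hat u'(J,h_{x\to\bar x})|\le C(1-m_x^2)$. Hence, in the box,
\begin{equation}
C^{-1}\sum_{x\ne o}\dot u_{x\to\bar x}^2\le\sA(\dot m)\le C\|\dot m\|^2,\qquad\|\dot m\|^2\equiv\sum_x\dot m_x^2/\omega_x .
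\label{eq:hess}
\end{equation}

\emph{Gradient ascent.} Start from a local $m^0$ in the box with $\cF_\gamma(m^0)\ge\cF_\gamma(m)-\gamma^2$. Iterate $m^{n+1}_x=m^n_x+\eta\,\omega_xg_x(m^n)$. For a small constant $\eta$, the iterates are local, stay in the box, and increase $\cF_\gamma$ by at least $\frac\eta2\E[\omega_og_o^2]$ per step. Since $g$ is bounded and $\omega_o>0$, it follows that $\E g_o(m^n)^2\to0$.

Resample the label of one edge at $o$, and mark the resulting quantities with a tilde. The difference $d^n=\tilde m^n-m^n$ has finite support, $\|d^0\|$ is bounded, and
\[
d^{n+1}=d^n-\eta\,\omega\sA_nd^n+\eta\,\omega s^n .
\]
Here $\sA_n$ is the mean of $\sA$ on the segment from $m^n$ to $\tilde m^n$. The source $s^n$ is bounded and supported in a ball that depends only on $\varphi$. We have $|d^n_x|\le2$, and \eqref{eq:hess} gives $\|\omega\sA_nd\|^2\le C\sA_n(d)$. For small $\eta$, therefore,
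\[
\|d^{n+1}\|^2\le\|d^n\|^2-\eta\,\sA_n(d^n)+C\eta .
\]
Thus $\E\sA_n(d^n)\le2C$ for infinitely many $n$, with $C$ independent of $\gamma$. Take such an $n$ with $\E g_o^2\le\gamma^2$, and set $m^\gamma=m^n$. By \eqref{eq:hess} and Jensen's inequality, its messages satisfy
\begin{equation}
\E\sum_{x:\,\mathrm{dist}(o,x)\ge2}(\tilde u_{x\to\bar x}-u_{x\to\bar x})^2\le C,\qquad
h_{x\to y}=H_x+\sum_{z\sim x,\,z\ne y}u_{z\to x}+\varepsilon_x ,
\label{eq:approx}
\end{equation}
where $\varepsilon_x=\gamma\varphi_x-g_x$ has $L^2$ norm at most $2\gamma$.

\emph{Convergence.} Let $y\sim o$. Iterate the second relation in \eqref{eq:approx} over $r$ generations behind $y$, and apply Cauchy--Schwarz with the first. The squared products of the $\theta$ along these paths have a sum of mean at most $C\lambda^r$. Hence
\[
\E|\tilde h_{y\to o}-h_{y\to o}|\le C\lambda^{r/2}+C_r\gamma .
\]
As $h_{y\to o}-H_y$ is bounded, the difference tends to zero in $L^2$ when $\gamma\to0$. By the Efron--Stein inequality, the messages entering $o$ are within $o(1)$ in $L^2$ of a family independent of the labels of the edges at $o$. The messages $h^*_{y\to o}$ are exactly independent of these labels.

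One step of the recursion, as in Lemma~\ref{lem:tree}, now gives
\[
\|h_{o\to y}-h^*_{o\to y}\|\le\sqrt\lambda\,\|h_{y\to o}-h^*_{y\to o}\|+o(1),
\]
in $L^2$ for symmetric $J$ and in $L^1$ otherwise. The two norms are equal by equivariance, so they tend to zero. Thus $m_o^\gamma\to m_o^*$ in $L^1$.
\end{proof}

\subsection{Two replicas}

Let $q$ be a law of two replicas on an edge $xy$. Let $p_x,p_y$ be its marginals at the two ends, and $m^1_x,m^2_x,m^1_y,m^2_y$ its means. Then $\sI(q)$ denotes the information between the two ends, and $\sI(p_x)$ that between the two replicas at $x$.

\begin{lemma}\label{lem:edge}
If $a,a'\in[0,1)$ and $aa'\ge\theta^4(1-a)(1-a')$, then
\begin{equation}
\sum_{i=1,2}\langle\log\psi_{xy}(\s^i)\rangle_q-\sI(q)\le\sum_{i=1,2}\Psi_{xy}(m^i_x,m^i_y)+a\,\sI(p_x)+a'\,\sI(p_y).
\end{equation}
\end{lemma}

\begin{proof}
The case of a cut edge is trivial. By continuity, assume that the condition on $a,a'$ is strict and that the means lie in $(-1,1)$. At fixed means we must maximize
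\[
J\langle\s^1_x\s^1_y+\s^2_x\s^2_y\rangle_q+\sS(q)-(1-a)\sS(p_x)-(1-a')\sS(p_y).
\]

A maximizer has full support. If $p_x$ vanished on a set $Z$, we could mix $q$ with a weight $\eta$ of $p^0\otimes p_y$, where $p^0$ is positive and has the same means as $p_x$. The gain would be at least $a\,p^0(Z)\,\eta\log(1/\eta)-O(\eta)>0$. The same holds for $p_y$. Once both are positive, mixing with $p_x\otimes p_y$ excludes zeros of $q$.

Stationarity now says that $q$ is proportional to $e^{J(\s^1_x\s^1_y+\s^2_x\s^2_y)}p_x^{1-a}p_y^{1-a'}$ times one-spin factors. Let $K_x$ be the coefficient of $\s^1_x\s^2_x$ in $\log p_x$. Summing over the spins at $y$ shows that $aK_x$ is the effective coupling of a chain with couplings $J$, $(1-a')K_y$, $J$. By \eqref{eq:K},
\[
a|K_x|\le\theta^2(1-a')|K_y|,\qquad a'|K_y|\le\theta^2(1-a)|K_x| .
\]
Hence $K_x=K_y=0$. The replicas are then independent under $q$, and the inequality follows from the definition of $\Psi$.
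\end{proof}

To choose the weights, let $X_{x\to y}=1+\sum_{z\sim x,\,z\ne y}\theta_{xz}^2X_{z\to x}$ be given by the corresponding sum over paths. Its mean is at most $1/(1-\lambda)$. Put $X_x=X_{x\to y}+\theta_{xy}^2X_{y\to x}$, which does not depend on $y$, and $a_{xy}=\theta_{xy}^2X_{y\to x}/X_x$. Then
\begin{equation}
a_{xy}a_{yx}=\theta_{xy}^4(1-a_{xy})(1-a_{yx}),\qquad\sum_{y\sim x}a_{xy}=1-1/X_x<1 .
\label{eq:weights}
\end{equation}

For equivariant vertex laws $p_x$ and edge laws $q_e$ of one or two replicas, define
\begin{equation}
\cB(p,q)=\E\Big[\sS(p_o)+\sum_i(H_om^i_o-|H_o|)+\frac12\sum_{e\ni o}\Big(\sum_i\langle\log\psi_e(\s^i)\rangle_{q_e}-\sI(q_e)\Big)\Big].
\end{equation}
Suppose there are two replicas and each $q_{xy}$ has marginals $p_x,p_y$. Lemma~\ref{lem:edge} and \eqref{eq:weights} give $\cB\le\cF(m^1)+\cF(m^2)-\E[\sI(p_o)/X_o]$. It follows that
\begin{equation}
\cB(p,q)\ge2\cF^*\quad\Longrightarrow\quad q_e=b^*_e\otimes b^*_e\ \text{ a.s.}
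\label{eq:rigid}
\end{equation}
Indeed, $\sI(p_o)=0$, and $m^1=m^2=m^*$ by Lemma~\ref{lem:unique}. Equality must then hold in Lemma~\ref{lem:edge}. Its left side is strictly concave in $q$ at fixed $p_x,p_y$, and $b^*_e\otimes b^*_e$ attains the bound.

\subsection{Proof of Lemma~\ref{lem:macro}}

Suppose the lemma is false. Then there is a sequence of ensembles, with $t$ convergent, in which $\langle\mathbf 1_{|\cR|>\delta}\rangle\ge N^{-D}$ with probability at least $N^{-D}$. Tree quantities will refer to the limiting $t$.

Setting the Hamiltonian of the defect to zero changes the law of the ordinary spins by a factor $e^{O(\log^2N)}$. We do so, and retain $\langle\mathbf 1_{|\cR|>\delta}\rangle\ge e^{-o(N)}$. The defect now contributes $o(N)$ to every exponent below. We normalize the site weights to $e^{H_x\s_x-|H_x|}$. Then $\log Z$ changes by at most $C$ when one label or one field is changed, so the martingale bound of Appendix~\ref{app:count} applies to it.

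\emph{Types.} At level $r\ge J_0$, round all couplings, fields and biases towards zero to the grid $2^{-r}\mathbb Z\cap[-r,r]$. The true weight of a configuration is at most $e^{C2^{-r}M}$ times its rounded weight. Rounding changes $M^{-1}\E\log Z$ by an amount that vanishes as $r\to\infty$, uniformly in $M$. Let $\cF_r$ and $\cB_r$ be the functionals with rounded weights.

The \emph{colour} of a vertex is the isomorphism class of its depth $r$ neighbourhood in the universal cover, with rounded labels and with the defect marked. The \emph{type} of a half-edge consists of its rounded edge label and the colours of the two ends. The type of a vertex is the multiset of the types of its half-edges. By \eqref{eq:local}, the frequencies of the types converge to their tree values.

Given the types of all half-edges, the pairing is uniform among those that match each type with its reverse. The reason is that every such pairing reproduces the colours, by induction on the depth.

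The \emph{profile} of one or two configurations records the empirical spin law $p$ on each vertex type and the empirical edge law $q$ on each half-edge type. There are polynomially many profiles. The marginal of $q_e$ at $o$ is $\bar p_e=\E[p_o\,|\,\text{type of }e]$. By Stirling's formula, the conditional mean of the total rounded weight of a feasible profile is
\begin{equation}
\exp\big[M\cB_r(p,q)+o(M)\big].
\label{eq:stirling}
\end{equation}
Here the terms $\sS(p)$ count the spin assignments, and the terms $-\frac12\sI(q)$ give the probability that the pairing produces the edge laws $q$.

\emph{Lower bound.} Let $m$ be a function of the colour at some fixed level not exceeding $r$. Let $Y$ be the rounded weight of the configurations whose magnetization on each vertex type is the admissible value nearest to $m$. By \eqref{eq:stirling}, its conditional mean is $e^{M\cF_r(m)+o(M)}$.

Rounding does not increase $|\theta|$, so Lemma~\ref{lem:edge} applies with the weights \eqref{eq:weights}. Every limit of profiles contributing to $Y^2$ therefore satisfies
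\[
\cB_r\le2\cF_r(m)-\E\,\sI(p_o)+\E\sum_{e\ni o}a_e\,\sI(\bar p_e)\le2\cF_r(m)+\epsilon_r .
\]
Here $a_e=a_{oy}$ for $e=oy$, and $\epsilon_r=c\,\E|a_e-\E[a_e\,|\,\text{type of }e]|$, which tends to zero. For the second inequality, replace $a_e$ by its conditional mean, use the convexity of $\sI\le\log2$ at fixed means, and restore $a_e$.

By the Paley--Zygmund inequality, $Y\ge e^{M\cF_r(m)-o(M)}$ with probability at least $e^{-M\epsilon_r-o(M)}$. Concentration then bounds $M^{-1}\E\log Z$ in the rounded model from below by $\cF_r(m)-C\sqrt{\epsilon_r}-o(1)$. Let $r\to\infty$, optimize over $m$, and use concentration again. We find that $\log Z\ge M\cF^*-o(M)$ overwhelmingly.

\emph{Upper bound.} For fixed $r$, Markov's inequality shows that overwhelmingly no two-replica profile has a rounded weight exceeding $e^{\sqrt N}$ times its conditional mean. Put $\bar b_e=\E[b_e^*\,|\,\text{type of }e]$. By \eqref{eq:local} and the convergence of the messages, which is uniform in $t$, we also have overwhelmingly
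\begin{equation}
\av_e|b_e-\bar b_e|=\E|b^*_e-\bar b_e|+o(1).
\label{eq:bbar}
\end{equation}

Let $r_N\to\infty$ so slowly that the number of level $r_N$ profiles is $e^{o(N)}$, and that all the above events hold for all $r\le r_N$ outside probability $o(N^{-D})$. There is then a realization in which they hold and $\langle\mathbf 1_{|\cR|>\delta}\rangle\ge e^{-o(N)}$. In it, some level $r_N$ profile has weight at least $e^{2M\cF^*-o(M)}$ and contains a pair with $|\cR|>\delta$.

This profile determines those of all lower levels. Along a subsequence they converge, for each $r$, to limits $(p^r,q^r)$ with $\cB_r(p^r,q^r)\ge2\cF^*-C2^{-r}$. On the tree these limits form bounded martingales in $r$. They converge to equivariant laws $(p,q)$ such that $q_{xy}$ has marginals $p_x,p_y$. Dominated convergence gives $\cB(p,q)\ge2\cF^*$, so $q_e=b^*_e\otimes b^*_e$ by \eqref{eq:rigid}.

Finally, replace $b_e$ by $\bar b_e$ in $\cR$. The result is a function of the level $r$ profile and converges to $\E|b^*_e-\bar b_e|^2$. By \eqref{eq:bbar}, $\limsup|\cR|\le C\,\E|b^*_e-\bar b_e|$ for the chosen pairs. This tends to zero as $r\to\infty$, contradicting $|\cR|>\delta$. \qed

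\section{Moments of the overlap}
\label{app:moments}

We now improve Lemma~\ref{lem:macro} to a power law. The method is Talagrand's cavity induction on moments \cite{Tal}, with a rewiring of the boundary of a ball similar to that of Ref.~\cite{BHY}.

\begin{lemma}\label{lem:moments}
There is $\epsilon_0>0$ such that $\E\langle\cR^k\rangle\le C_kN^{-2\epsilon_0k}$ for every even $k\ge2$ and all $M\ge3N/4$.
\end{lemma}

\begin{proof}
Fix $N$, $t$, $k$ and the defect, and write $\mu(M)=\E\langle\cR^k\rangle$. Let $r$ be a large constant. In this proof $C$ is independent of $r$, while $C_r$ may depend on it.

\emph{Rewiring.} Let $\mathcal T$ consist of an edge with a $(c-1)$-ary tree of $r$ generations of vertices rooted at each end. It has $n=2(c-1)^r$ free half-edges. Write
\[
\mu(M)=\E\av_{e,e'}\langle\xi_e(\s^1)\cdot\xi_e(\s^2)\,\cR^{k-1}\rangle .
\]
Call $(e,e')$ regular if these edges are the centres of disjoint copies of $\mathcal T$ on ordinary vertices, whose free half-edges are all matched to ordinary vertices outside both copies. By \eqref{eq:local}, overwhelmingly the fraction of irregular pairs is $O(N^{-1/4})$.

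For a regular pair, remove both copies. For each $a\le n$, join the partners of their $a$-th free half-edges by an oriented edge $e_a$ with a fresh label. This gives a graph $G'$ with $M'=M-2v(\mathcal T)$ ordinary vertices. We mark its quantities with a prime.

Given the two copies, the operation is a bijection onto pairings with $n$ distinct ordinary oriented edges. Up to a factor $1+o(1)$, we may therefore sample $G'$ from the cut ensemble and the $e_a$ independently, restricting to distinct edges. We drop this restriction whenever we average a nonnegative upper bound.

For all configurations, $|\cR-\cR'|\le C_r(c^R+\log^2N)/N$. Discarding irregular pairs and replacing $\cR$ by $\cR'$ thus costs at most
\[
C_rN^{-1/4}\E\langle(|\cR|+N^{-1/4})^{k-2}\rangle\le\tfrac12\mu(M)+C_rN^{-k/8}.
\]
We can write $(\cR')^{k-1}=X(\s^1)\cdot X(\s^2)$, where $X$ is a tensor power of the normalized vector of all the $\xi'$. Hence
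\begin{equation}
\mu(M)\le4\,\E|\langle\xi_e\otimes X\rangle|^2+C_rN^{-k/8},\qquad
\langle\xi_e\otimes X\rangle=\frac{\langle V\otimes X\rangle'}{\langle W\rangle'} .
\label{eq:cav}
\end{equation}

Here $W$ is a function of the spins on $e_1,\dots,e_n$. It is the partition function of the two copies and their connecting edges, divided by $\prod_a\psi_{e_a}$, and normalized to have mean one under $\bigotimes_ab'_{e_a}$. The function $V$ is the same sum with $\xi_e$ inserted. We have $C_r^{-1}\le W\le C_r$ and $|V|\le C_r$. Changing the spins on one $e_a$ changes $W$ by a factor at most $C$.

\emph{Numerator.} Write $\delta_{\s_{e_a}}=b'_{e_a}+\xi'_{e_a}$ and expand the product over $a$. For $A\subset\{1,\dots,n\}$ put
\[
x_A=\Big\langle\bigotimes_{a\in A}\xi'_{e_a}\Big\rangle',\qquad y_A=\Big\langle\bigotimes_{a\in A}\xi'_{e_a}\otimes X\Big\rangle' .
\]
Averaging over the edges $e_a$ gives
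\begin{equation}
\av|x_A|^2=\langle(\cR')^{|A|}\rangle',\qquad\av|y_A|^2=\langle(\cR')^{k-1+|A|}\rangle' .
\label{eq:xy}
\end{equation}
The terms with $|A|\ge2$ therefore contribute at most $C_r\E\langle|\cR'|^{k+1}\rangle'$ to \eqref{eq:cav}.

Let $\zeta_a$ be the hyperbolic tangent of the message $h^{(R)}$ of $G'$ that leaves the end of $e_a$ attached to the first copy. Let $\tilde b(\zeta)$ be the law on $e$ computed in the first copy with independent boundary spins of means $\zeta_a$. The term $A=\emptyset$ is $V_\emptyset\otimes y_\emptyset$, with $V_\emptyset=\tilde b-b_e$.

If the $e_a$ have disjoint tree neighbourhoods of radius $R+1$ in $G'$, then $b_e$ is the same function $\tilde b$ of the messages $h^{(R-r)}$. By \eqref{eq:local}, overwhelmingly $\av|V_\emptyset|^2\le C_r\eta$, where $\eta=\lambda^R+N^{-1/4}$.

For $A=\{a\}$, note that $b'_{e_i}/\psi_{e_i}$ is a product measure for each $i$. The integral over the indices other than $a$ thus factorizes over the two copies. The factor of the first copy is affine in the remaining spin, and its slope is $\partial\tilde b/\partial\zeta_a+O(|V_\emptyset|)$. So this term equals
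\[
\frac{\partial\tilde b}{\partial\zeta_a}\otimes\gamma_a+O(|V_\emptyset||y_{\{a\}}|),\qquad|\gamma_a|\le C|y_{\{a\}}| .
\]
The vector $\gamma_a$ does not depend on the disorder of the first copy or of its connecting edges. Since $|y_A|^2\le C\langle|\cR'|^{k-1}\rangle'$ for $|A|\le1$, the terms containing $V_\emptyset$ contribute at most $C_r\eta\,\E\langle|\cR'|^{k-1}\rangle'+C_rN^{-k}$.

There remains $\Lambda=\sum_a(\partial\tilde b/\partial\zeta_a)\otimes\gamma_a$. Lemma~\ref{lem:tree}, applied to the linearized recursion in each half of the first copy, and \eqref{eq:xy} give
\[
\E|\Lambda|^2\le C\lambda^r\mu(M').
\]

\emph{Denominator.} For every $a$ we have $W\ge C^{-1}\int W\,\dd b'_{e_a}$. Expanding the right side gives $\langle W\rangle'\ge C^{-1}(1-C_r\sum_{\emptyset\ne A\not\ni a}|x_A|)$. Together with $W\ge C_r^{-1}$, this yields
\[
(\langle W\rangle')^{-2}\le C+C_r\sum_{\emptyset\ne A\not\ni a}|x_A|^2 .
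\]
Choosing the $a$ that maximizes $|y_{\{a\}}|$, we get
\[
\frac{|\Lambda|^2}{(\langle W\rangle')^2}\le C|\Lambda|^2+C_r\sum_a\sum_{\emptyset\ne A\not\ni a}|y_{\{a\}}|^2|x_A|^2 .
\]
The two factors in the last sum involve different edges. By \eqref{eq:xy} and H\"older's inequality, the mean of this sum is at most $C_r\E\langle|\cR'|^{k+1}\rangle'$.

\emph{Induction.} Altogether,
\[
\mu(M)\le C\lambda^r\mu(M')+C_r\E\big\langle|\cR'|^{k+1}+\eta|\cR'|^{k-1}\big\rangle'+C_rN^{-k/8}.
\]
Fix $r$ with $C\lambda^r\le1/4$. By Lemma~\ref{lem:macro}, $\E\langle|\cR'|^{k+1}\rangle'\le\delta\mu(M')+O(N^{-k})$ for any $\delta>0$. Young's inequality then gives
\[
\mu(M)\le\tfrac12\mu(M')+C_k(\eta^k+N^{-k/8}).
\]
Iterating $\lfloor\log^2N\rfloor$ times proves the lemma, since $\eta$ decays as a power of $N$ that does not depend on $k$.
\end{proof}

By Markov's and Jensen's inequalities, it follows that for every fixed $j$, overwhelmingly
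\begin{equation}
\langle|\cR|^j\rangle\le N^{-\epsilon_0j}.
\label{eq:small}
\end{equation}

\section{Contribution of the leaves}
\label{app:leaves}

We prove Proposition~\ref{prop:leaves}. In the pairing model, condition on a choice of half-edges realizing $S$. The probabilities of these choices sum to at most $Cw(S)N^{-|S|}$. It is therefore enough to bound the conditional mean of $\mathbf 1_{\rm simple}D_t(S,X)$ by $C2^{|S|}N^{-\epsilon p}$.

\emph{Removing the leaves.} Fix $p$ leaves outside $X$. Reveal all edges at $X$, and let $V_0$ be the set of the $O(\log N)$ vertices seen so far. Then reveal all further edges inside $V_0$. The probability that the newly revealed edges touch at least half of the $p$ leaves is at most $C(\log N/N)^{p/4}$. On this event we use $|D_t|\le C2^{|S|}$.

Otherwise choose an even number $p'\ge p/4$ of untouched leaves. Let $Y$ be the set of their edges in $S$, and call the other ends of these edges the parents. Expand $\nabla_{S\setminus Y}$ into at most $2^{|S|}$ terms. In each term, condition on the disorder of the revealed graph away from the chosen leaves. It remains to bound the mean of $\mathbf 1_{\rm simple}\nabla_YF$.

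The chosen leaves have $2n=p'(c-1)$ free half-edges. Group these into $n$ fixed pairs, each involving two different leaves. Remove the chosen leaves, and join the partners of the $a$-th pair by an edge $e_a$ with a fresh label. The rest of $V_0$, with its revealed edges, forms a defect.

As in Appendix~\ref{app:moments}, this operation is a bijection. Up to a constant factor $1+o(1)$, the resulting graph $G'$ is drawn from the cut ensemble, restricted to pairings with no edge inside the defect. The $e_a$ are independent uniform ordinary oriented edges, restricted to be distinct.

From now on all quantities refer to $G'$. For $e=xy$ let $\zeta_e=(\tanh h^{(R)}_{x\to y},\tanh h^{(R)}_{y\to x})$. Let $\hat\pi$ be its empirical law, and $\pi$ the law of two independent copies of $\tanh h$ with $h\sim P$. The following three properties hold overwhelmingly:

(a) Eq.~\eqref{eq:small} holds for $j\le n$.

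(b) The fraction of self-loops and multiple edges is at most $N^{-1/4}$.

(c) $|\int g\,\dd(\hat\pi-\pi)|\le CN^{-1/16}\|g\|_{C^1}$ for all $g$.

Property (b) follows from \eqref{eq:local}. So does (c), by testing on the cells of a grid of mesh $N^{-1/16}$. Since $\nabla_YF$ is bounded, we may fix a graph $G'$ with these properties and average only over $e_1,\dots,e_n$.

\emph{Cancellation.} For $Y'\subset Y$, let $W_{Y'}$ be the partition function of the chosen leaves and all their edges, with the edges of $Y'$ cut and the other edges of $Y$ present. Divide it by $2\cosh H_x$ for each chosen leaf $x$. It is then a function of the spins on the parents and on $e_1,\dots,e_n$, bounded above and away from zero. For a law $\nu$ of these spins define
\begin{equation}
\Omega(\nu)=-\sum_{Y'\subset Y}(-1)^{|Y'|}\,\E\log\int\frac{W_{Y'}}{\prod_a\psi_{e_a}}\,\dd\nu ,
\end{equation}
where $\E$ acts on the disorder in $W_{Y'}$. Since $p'\ge2$, the constants in \eqref{eq:shift} cancel in $\nabla_YF$. The quantity to be averaged is therefore $I\,\Omega(\nu)$. Here $\nu$ is the Gibbs marginal in $G'$, and $I$ is the indicator that the $e_a$ are distinct and the original graph is simple.

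For $B\subset\{1,\dots,n\}$, let $\nu^B$ be the Gibbs marginal on the parents and the edges $e_a$, $a\in B$, times $\bigotimes_{a\notin B}b_{e_a}$. Then
\[
\Omega(\nu)=\sum_B\Omega_B,\qquad\Omega_B=\sum_{A\subset B}(-1)^{|B|-|A|}\Omega(\nu^A).
\]
The measure $b_e/\psi_e$ is proportional to the product law with means $\zeta_e$, and $\Omega$ is unchanged by rescaling its argument. So $\Omega_B$ depends on each $e_a$, $a\notin B$, only through $\zeta_{e_a}$, and it does so smoothly on $[-1,1]^2$.

Suppose that all $c-1$ indices attached to one chosen leaf lie outside $B$, and integrate their $\zeta$ against $\pi$. The leaf then has a cavity field of law $P$, independent of everything else. Its parent receives a bias of law $Q$ whether or not the edge between them is cut. By \eqref{eq:dec}, the two mean logarithms differ by a constant, which the alternating sum over another leaf removes. Hence \emph{this integral of $\Omega_B$ is zero}.

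\emph{Size of $\Omega_B$.} Let $x_A=\langle\delta_{\s_{\rm parents}}\otimes\bigotimes_{a\in A}\xi_{e_a}\rangle$. For $s\in[0,1]^B$ put
\[
\nu(s)=\sum_{A\subset B}\Big(\prod_{a\in A}s_a\Big)\,x_A\otimes\bigotimes_{a\notin A}b_{e_a}.
\]
This is a convex combination of the $\nu^A$, and $\Omega_B=\int\prod_{a\in B}\partial_{s_a}\Omega(\nu(s))\,\dd s$. By the chain rule, $\Omega_B$ and its derivatives of any fixed order in the $\zeta_{e_a}$, $a\notin B$, are bounded by
\[
Q_B=C\sum_{A_1\cup\dots\cup A_j=B}\ \prod_i|x_{A_i}| ,
\]
where $j\le|B|$. For $A'\subset A$, the average of $|x_A|^2$ over the edges indexed by $A'$ is at most $C\langle|\cR|^{|A'|}\rangle$, whatever the other edges are. Average first over the indices in $A_j\setminus\bigcup_{i<j}A_i$, and continue backwards. By (a),
\begin{equation}
Q_B\le C,\qquad\av Q_B\le CN^{-\epsilon_0|B|/2}.
\label{eq:QB}
\end{equation}

\emph{Size of the constraint.} For a set $A$ of indices, let $I(A)$ be the indicator of three conditions on the edges $e_a$, $a\in A$. They are distinct; deleting them leaves $G'$ and the revealed edges simple; and no two of them attach the same vertex to the same leaf. M\"obius inversion gives $I=\sum_{B'}I_{B'}$, where $I_{B'}$ is bounded and depends only on the edges indexed by $B'$.

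Suppose that some $e_a$, $a\in B'$, is not a self-loop or a multiple edge, and meets no other edge indexed by $B'$. Adding $a$ to a set $A\subset B'$ then does not change $I(A)$, so $I_{B'}=0$. A connected group of $j\ge2$ random edges has probability $O(N^{1-j})$. With (b), this gives
\begin{equation}
\av|I_{B'}|\le CN^{-|B'|/4}.
\label{eq:IB}
\end{equation}

\emph{Conclusion.} In $\av[I_{B'}\Omega_B]$, each index outside $B\cup B'$ is integrated against $\hat\pi=\pi+(\hat\pi-\pi)$. Expand, and let $B''$ be the set of indices that receive $\hat\pi-\pi$. By the cancellation above, a term vanishes unless every chosen leaf has an index in $B\cup B'\cup B''$. Each index belongs to two leaves, so one of the three sets has at least $p'/6\ge p/24$ elements.

By (c), the term is at most $CN^{-|B''|/16}\av[|I_{B'}|Q_B]$. By \eqref{eq:QB} and \eqref{eq:IB} it is therefore $O(N^{-\epsilon p})$, with
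\[
\epsilon=\tfrac1{24}\min\big(\tfrac{\epsilon_0}2,\tfrac1{16}\big).
\]
The number of terms depends only on $p$ and $c$. This proves Proposition~\ref{prop:leaves} and completes the proof of Theorem~\ref{thm}. \qed

\end{document}
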